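# Jamming-Proof Identification of Control Directions and Model-Free Asymmetric Bipartite Consensus of Stable MIMO Agents against All Non-Permanent DoS Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we ask how far a denial-of-service (DoS) attacker, who only erases packets, can falsify the Jacobian that an agent identifies from its neighborhood consensus error. The agents are unknown stable nonlinear systems whose steady-state Jacobians are bounded, uniformly continuous and uniformly of full row rank. They have distinct labels, detect erasures, and follow a constant leader over a structurally balanced digraph with a spanning tree. We first design a probing algorithm for which any attack can, asymptotically, only rescale each measured derivative by a factor in $[1-\theta_i,1+\theta_i]$, where $\theta_i<1$ is a return probability of the digraph. With two or more outputs, both ends are attained. We then prove that this one algorithm keeps the errors bounded under every attack, and achieves exact asymmetric bipartite consensus whenever no channel is eventually blocked forever. It needs no control direction and no bound on the attack. Its constants are very large, so the result concerns solvability rather than practical tuning.

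## I. INTRODUCTION

In a multi-agent system (MAS) with cooperative and antagonistic links, two camps may settle on opposite values [1] or on opposite values of unequal size [2]. Zhang, Wang, Zhao and Zuo [3] studied the latter objective for unknown multi-input multi-output (MIMO) agents. Each agent measures its neighborhood asymmetric bipartite consensus error (NABCE), whose channels are jammed separately. It attributes the change of the NABCE to its own input through a pseudo-partitioned Jacobian matrix (PPJM). As in [4], this attribution rests on the assumption that the input increments of different agents have bounded ratios.

However, the NABCE also moves with the neighbors, and on a cycle the neighbors react to the agent itself. An attacker decides which of these movements the agent sees. Can erasures alone therefore teach an agent a false PPJM?

Existing results avoid this question by restricting the attack or the uncertainty. The attack in [3] is Bernoulli, and the goal is boundedness. The scalar design in [5] fixes the sign of the estimate and uses frequency and duration bounds in the manner of [6]. For a single extremum-seeking loop, [7] shows that dither-synchronized attacks can bias the gradient, and obtains practical convergence under duration-limited or Bernoulli attacks. Asynchronous zeroth-order learning in [8] needs bounded gaps between updates. Unknown scalar gain signs are treated in [9] without such attacks. Totally asynchronous iterations [10], [11] allow arbitrary gaps, but every processor knows how to move its own coordinate.

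This letter makes three contributions for stable agents with regular, full-rank steady-state gains. First, we design a scale-separated probing (SSP) algorithm and bound the distortion that any attack can cause in its measurements (Theorem 1). The bound is sharp on every admissible digraph when there are at least two outputs (Theorem 3). It shows that the row directions of the PPJM survive every attack. Second, we prove boundedness under all attacks and exact consensus under all non-permanent ones (Theorem 2). No delivery rate is assumed or used in the design, however slow, and no condition is placed on increment ratios. To our knowledge, this is the first model-free consensus result under the same schedule condition as [10], [11]. Third, we give a convergence rate for exponentially stable agents under Bernoulli attacks, and an extension to zero-mean measurement noise.

## II. PRELIMINARIES AND PROBLEM FORMULATION

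We write $\|\cdot\|$ for the Euclidean or spectral norm, $A^\dagger$ for the pseudoinverse, $a_+=\max\{a,0\}$ and $\Delta u(k)=u(k)-u(k-1)$. The function $\operatorname{sgn}$ acts entrywise, with $\operatorname{sgn}0=1$. A second subscript $r$ selects an entry of a vector or a row of a matrix. The followers $\mathscr V=\{1,\dots,N\}$ have signed weights $a_{ij}$, with $a_{ii}=0$, and pinning gains $g_i$. Their dynamics are

$$y_i(k+1)=f_i(y_i(k),u_i(k)),\qquad y_i\in\mathbb R^p,\quad u_i\in\mathbb R^q,\quad k\ge0. \tag{1}$$

**Assumption 1.** The digraph has a spanning tree rooted at the leader. It is structurally balanced: $\mathscr V$ splits into camps $\mathscr V_1,\mathscr V_2$, with nonnegative weights inside camps and nonpositive weights between them. The leader is on the side of $\mathscr V_1$.

**Assumption 2.** There are maps $F_i$ and a summable sequence $\kappa\ge0$, which may depend on the initial condition, such that for all subsequent inputs

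$$\|y_i(k)-F_i(u_i(k))\|\le\kappa(k)+\sum_{t=1}^k\kappa(k-t)\|\Delta u_i(t)\|. \tag{2}$$

**Assumption 3.** The Jacobian $DF_i$ is bounded and uniformly continuous on $\mathbb R^q$, and $DF_iDF_i^{\mathrm T}$ is uniformly positive definite.

**Remark 1.** None of these maps or bounds is known to the agents. If $f_i(\cdot,u)$ is a uniform contraction whose fixed point $F_i(u)$ is Lipschitz in $u$, then (2) holds with exponentially decaying $\kappa$. We use (1) only through (2), so hidden states are allowed. For example, every Schur-stable linear system with a DC gain of full row rank qualifies. These assumptions replace the generalized Lipschitz condition of [3], which admits the uncontrollable plant $f_i\equiv0$.

Given $m,n>0$, let $s_i=m$ on $\mathscr V_1$ and $s_i=-n$ on $\mathscr V_2$. For a constant reference $y_d$, put $e_i=y_i/s_i-y_d$. Asymmetric bipartite consensus means $e_i(k)\to0$ for all $i$. Up to the factor $\operatorname{sgn}s_i$, the NABCE of [3, Eq. (5)] is

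$$\xi_i=d_i\big((We)_i-e_i\big),\qquad (We)_i=\sum_jw_{ij}e_j, \tag{3}$$

where $d_i=|g_i|+\sum_j|a_{ij}s_j|$ and $w_{ij}=|a_{ij}s_j|/d_i$.

Agent $i$ receives only $H_i(k)\xi_i(k)$, where $H_i(k)=\operatorname{diag}(h_{i,r}(k))$ and $h_{i,r}(k)\in\{0,1\}$. As in the compensation mechanism of [3], it knows $H_i(k)$.

**Definition 1.** An *attack* is an arbitrary sequence of these matrices. Agent $i$ is *live* if, for each $r$, $h_{i,r}(k)=1$ infinitely often. The attack is *non-permanent* if all agents are live.

Our algorithm is deterministic, so this definition covers attackers who know the algorithm and all states. By the PPJM at input $v$ we mean the agent's own steady-state gain to its NABCE,

$$\Phi_i(v)=-(d_i/s_i)\,DF_i(v).$$

Consider the random walk that moves from $i$ to $j$ with probability $w_{ij}$, and is otherwise absorbed by the leader. Assumption 1 makes absorption certain, so $W=[w_{ij}]$ has spectral radius below one. Hence $\pi=(I-W)^{-1}\mathbf 1\ge\mathbf 1$ satisfies

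$$W\pi=\pi-\mathbf 1\le\gamma\pi,\qquad \gamma=1-1/\max_j\pi_j<1. \tag{4}$$

For fixed $i$, let $\chi_j$ be the probability that the walk from $j$ hits $i$. Thus $\chi_i=1$, and $\chi_j=(W\chi)_j$ for $j\ne i$.

**Definition 2.** The *return probability* of agent $i$ is $\theta_i=(W\chi)_i\in[0,1)$. It vanishes exactly when $i$ lies on no directed cycle.

For a real sequence $x$ on a finite interval $J$ and $\omega\ge0$, the truncated variation [12] is

$$\mathrm{TV}_\omega(x)=\max_{k_0<\dots<k_A\text{ in }J}\ \sum_{a=1}^A\big(|x(k_a)-x(k_{a-1})|-\omega\big)_+ .$$

It is nonincreasing in $\omega$. The triangle inequality gives, for $c,c',\nu,\alpha(k)\ge0$,

$$\mathrm{TV}_{c\omega+c'\omega'}(cx\pm c'x')\le c\,\mathrm{TV}_\omega(x)+c'\,\mathrm{TV}_{\omega'}(x'), \tag{5}$$

$$|x(k)|\le\nu+\alpha(k)\text{ on }J\quad\Longrightarrow\quad \mathrm{TV}_{2\nu}(x)\le2\sum_k\alpha(k). \tag{6}$$

The next lemma says that a sequence which chases a target cannot oscillate much more than the target.

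**Lemma 1.** Let $x,z$ be real sequences on $J$ with $|x|\le R$. Let $t_1<t_2<\cdots$ be the times at which $\Delta x\ne0$. Suppose that for each $a\ge2$ there is $\tau\in[t_{a-1},t_a)$ such that $x(t_a)\le z(\tau)+\nu$ if the jump is upward, and $x(t_a)\ge z(\tau)-\nu$ if it is downward. Then

$$\mathrm{TV}_{\omega+2\nu}(x)\le\mathrm{TV}_\omega(z)+4R .$$

*Proof.* Among the sequences $(k_a)$ attaining the left side, take one with the fewest points, and then with the least $\sum k_a$. Its increments alternate in sign, because merging two increments of the same sign does not decrease the sum.

If $x(k_a)>x(k_{a-1})$, then $x$ jumps upward at $k_a$. Otherwise $k_a$ could be replaced by $k_a-1$. Similarly, every decrease ends at a downward jump. Hence each $k_a$ with $a\ge2$ has an associated time $\tau_a$, and these times increase strictly. For $a\ge3$,

$$|x(k_a)-x(k_{a-1})|\le|z(\tau_a)-z(\tau_{a-1})|+2\nu .$$

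The first two increments contribute at most $4R$. ∎

## III. SSP ALGORITHM DESIGN

Agent $i$ runs successive *stages* with *levels* $\ell=2^i,\,3\cdot2^i,\,5\cdot2^i,\dots$. No level is shared by two agents. Consecutive levels of an agent differ by at most $G=2^{N+1}$, a number used only in the analysis. Define

$$\epsilon_\ell=2^{-\ell^2},\quad L_\ell=(\ell!)^q,\quad M_\ell=\ell!/\epsilon_\ell,\quad P_\ell=\epsilon_\ell L_\ell M_\ell=(\ell!)^{q+1},$$

and $\mathcal B_\ell=\{b\in\ell^{-1}\mathbb Z^q:\|b\|\le1\}$.

At level $\ell$, a *move* takes $u_i$ to a given point in $\ell$ equal increments. A *read* holds $u_i$ until every channel has delivered a new packet, and records the first packet of each channel. Each operation starts at the instant after the previous one ends.

The agent stores a base point $v_i$ and an estimate $\hat\Phi_i$, initially $u_i(0)$ and $0$. Let $v_i^0$ be the base point at the start of a stage. For each $b\in\mathcal B_\ell$ in turn, the agent sets $S_i(b)=0$ and performs the following *round* $M_\ell$ times.

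1. **Probe.** Read $\xi^{(0)}$ at $v_i$. For $t=1,\dots,2L_\ell$, move to $v_i+\epsilon_\ell b$ if $t$ is odd and to $v_i$ if $t$ is even, and then read $\xi^{(t)}$. Update

$$S_i(b)\leftarrow S_i(b)+\frac1{2P_\ell}\sum_{t=1}^{2L_\ell}(-1)^{t-1}\big(\xi^{(t)}-\xi^{(t-1)}\big). \tag{7}$$

2. **Step.** If $\hat\Phi_i$ has rank $p$, compute

$$v^+=v_i-\epsilon_\ell\frac{\hat\Phi_i^\dagger\sigma}{\|\hat\Phi_i^\dagger\sigma\|},\qquad\sigma=\operatorname{sgn}\xi^{(2L_\ell)}. \tag{8}$$

If also $\|v^+-v_i^0\|\le1/\ell$, set $v_i=v^+$ and move there. Otherwise skip the step.

At the end of the stage, the agent replaces its estimate by

$$\hat\Phi_i=\frac1{|\mathcal B_\ell|}\sum_{b\in\mathcal B_\ell}\operatorname{sgn}\big(S_i(b)\big)\,b^{\mathrm T}. \tag{9}$$

**Remark 2.** Seen from level $\ell$, the probes of lower levels are too few to matter, and those of higher levels are too small. Both facts hold regardless of timing. What remains is the echo of the agent's own probes, which Lemma 1 controls. Agent-specific probing is familiar from Nash equilibrium seeking [13], and outgrowing unknown constants is familiar from universal adaptive control [14]. The average (9) is the standard one-bit estimator of a direction, see [15].

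Let $\ell_i(k)$ be the level at time $k$, and put

$$\bar e_i=\frac{F_i(u_i)}{s_i}-y_d,\quad x_i=\frac{F_i(v_i)}{s_i}-y_d,\quad\zeta_i=e_i-\bar e_i,\quad z_i=(We)_i-\zeta_i .$$

Unless stated otherwise, constants $C$ and terms $O(\cdot)$, $o(1)$ may depend on the plants, digraph, reference and initial condition. They are uniform over attacks, and $o(1)$ refers to $\ell\to\infty$. By construction, with $\ell=\ell_i(k)$,

$$\xi_i=d_i(z_i-\bar e_i),\qquad\|\bar e_i-x_i\|\le C\epsilon_\ell,\qquad\|\Delta u_i\|\le\epsilon_\ell/\ell . \tag{10}$$

In particular, (2) gives $\|\zeta_i\|\le C$.

A completed stage is *$\eta$-accurate* if, for all $b\in\mathcal B_\ell$ and all $r$,

$$\big|S_{i,r}(b)-\Phi_{i,r}(v_i^0)b\big|\le\theta_i\big|\Phi_{i,r}(v_i^0)b\big|+\eta . \tag{11}$$

**Lemma 2.** There are $\eta_0,c_0>0$ and $\ell_*$ with the following property. In the stage after an $\eta_0$-accurate stage of level $\ell\ge\ell_*$, the estimate $\hat\Phi_i$ has rank $p$, and every step satisfies

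$$\sigma_r\,\Delta x_{i,r}\ge c_0\|\Delta v_i\|,\qquad r=1,\dots,p. \tag{12}$$

Moreover, $\|v_i(k)-v_i(k')\|\le C\|x_i(k)-x_i(k')\|$ for all $k,k'$ in that stage.

*Proof.* Write $\Phi=\Phi_i(v_i^0)$ for an $\eta$-accurate stage. By (11), $S_{i,r}(b)$ has the sign of $\Phi_rb$ unless $(1-\theta_i)|\Phi_rb|\le\eta$. The row norms are bounded below, so the exceptions lie in a slab of width $O(\eta)$. They form a fraction $O(\eta+1/\ell)$ of $\mathcal B_\ell$.

For a unit vector $a$, the mean of $\operatorname{sgn}(a^{\mathrm T}b)b$ over the unit ball is $c_qa$ by symmetry, with $c_q>0$. The mean over $\mathcal B_\ell$ differs from it by $O(1/\ell)$, uniformly in $a$. Indeed, the lattice cells meeting the sphere or the hyperplane $a^{\mathrm T}b=0$ have total volume $O(1/\ell)$. Thus

$$\hat\Phi_i=\Lambda\Phi+O(\eta+1/\ell),\qquad\Lambda=c_q\operatorname{diag}(1/\|\Phi_r\|). \tag{13}$$

Both $\Lambda$ and $\Lambda^{-1}$ are bounded. For small $\eta$ and large $\ell$, Assumption 3 therefore gives rank $p$ and $\|\hat\Phi_i^\dagger\|\le C$.

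The base points of the next stage lie in the ball $\|v-v_i^0\|\le2/\ell$. On this ball,

$$\Phi_i(v)\hat\Phi_i^\dagger=\Lambda^{-1}+O(\eta)+o(1).$$

A displacement $\hat\Phi_i^\dagger a$ of the base point, with $a\in\mathbb R^p$, thus changes $x_i$ by $-d_i^{-1}(\Lambda^{-1}+O(\eta)+o(1))a$. By (8), all displacements in that stage have this form. Both remaining claims follow. ∎

Call a step *correct* if it satisfies (12). Suppose a correct step of agent $j$ increases $x_{j,r}$ at time $k$. Let $\tau$ be the time of the packet that determined $\sigma_r$. It lies in the same round, and $\xi_{j,r}(\tau)\ge0$ and $\bar e_j(\tau)=x_j(k-1)$. Hence (10) yields

$$x_{j,r}(k)\le z_{j,r}(\tau)+C\epsilon_{\ell_j(k)}. \tag{14}$$

For a correct downward step, likewise, $x_{j,r}(k)\ge z_{j,r}(\tau)-C\epsilon_{\ell_j(k)}$.

**Lemma 3.** Let $\ell_1\ge1$. If all steps of level above $\ell_1$ are correct up to some time, then $\|x_j\|\le C\ell_1$ for all $j$ up to that time.

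*Proof.* We show by induction on time that $|x_{j,r}|\le R\pi_j$, where $R$ is a large constant multiple of $\ell_1$. While $\ell_j\le\ell_1$, this follows from $\|v_j-v_j(0)\|\le\ell_1$. By (4), (10) and (14), a later upward step ends at most at $R(W\pi)_j+C=R\pi_j-R+C\le R\pi_j$. Downward steps are symmetric. ∎

We now bound what an attacker can do to the identification.

**Theorem 1.** Given Assumptions 1–3, for every $\eta>0$ there is $\ell_0$ such that, under every attack, every completed stage of level at least $\ell_0$ is $\eta$-accurate.

*Proof.* Consider a completed stage of agent $i$ with level $\ell$. We first prove that it is $o(1)$-accurate under the hypothesis

(H) all steps of level above $\ell+G$ made up to the end of this stage are correct.

Fix $b$ and $r$, and omit $r$ from the signals. Let $J$ be the interval occupied by the rounds for $b$. Put $\nu=\epsilon_\ell/\ell$ and $T=P_\ell/\ell$, and note that $\epsilon_{\ell+1}\le\nu$. Call a sequence *negligible* if $\mathrm{TV}_{C\nu}\le CT$ on $J$ for some constant $C$.

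*Coarse moves.* Call a move of any agent *coarse* if it is a probe of level below $\ell$ or a step of level at most $\ell+G$. Each level occurs at most once, and $|\mathcal B_{\ell'}|\le(3\ell')^q$. The total length of all coarse moves, over all time, is therefore at most

$$\sum_{\ell'<\ell}2(3\ell')^qP_{\ell'}+\sum_{\ell'\le\ell+G}(3\ell')^q\,\ell'!\le C\ell^qP_{\ell-1}+C\ell^{q+G}\ell!\le CT. \tag{15}$$

All other moves have increments of norm at most $\nu$. By (2), $|\zeta_j(k)|\le C\nu+\alpha(k)$ with $\sum_k\alpha(k)\le CT$. By (6), every $\zeta_j$ is negligible, including $\zeta_i$.

*The other agents.* Let $j\ne i$. Let $k_j$ be the first instant of $J$ with $\ell_j>\ell+G$, or the last instant of $J$ if there is none. Set $\tilde x_j(k)=x_j(\max\{k,k_j\})$.

By (15), $x_j-\tilde x_j$ has total variation at most $CT$. The bounded sequence $\bar e_j-x_j$ has total variation at most $CT$ while $\ell_j<\ell$, and magnitude at most $C\nu$ once $\ell_j>\ell$. Since $\ell_j$ never equals $\ell$, it is negligible. Hence $e_j-\tilde x_j$ is negligible.

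By (H) and Lemma 3, $|\tilde x_j|\le C\ell\le CT$. By (H) and (14), Lemma 1 applies to $\tilde x_j$ and $z_j$ with tolerance $C\nu$. Using (5), we obtain a constant $C_1$ such that, for every vector $\omega\ge0$,

$$\mathrm{TV}_{(W\omega)_j+C_1\nu}(e_j)\le\sum_{j'}w_{jj'}\mathrm{TV}_{\omega_{j'}}(e_{j'})+CT,\qquad j\ne i.$$

Enlarge $C_1$ so that also $\mathrm{TV}_{C_1\nu}(\zeta_i)\le CT$. Choose $\omega=C_1\nu\pi$. Then (4) gives $(W\omega)_j+C_1\nu=\omega_j$. The numbers $V_j=\mathrm{TV}_{\omega_j}(e_j)$ thus satisfy

$$V_j\le(WV)_j+CT,\qquad j\ne i.$$

With this same $C$, the vector $D=V-V_i\chi-CT\pi$ has $D_i\le0$ and $D_j\le(WD)_j$ for $j\ne i$. So $D_+\le WD_+$, which forces $D_+=0$. It follows that $(WV)_i\le\theta_iV_i+CT$. By (5),

$$\mathrm{TV}_{C\nu}(z_i)\le\theta_iV_i+CT. \tag{16}$$

*Agent $i$.* Put $\phi=\Phi_{i,r}(v_i^0)b$. The input stays within $1/\ell+\epsilon_\ell$ of $v_i^0$. By uniform continuity, the $t$-th probe of a round changes $-d_i\bar e_i$ by $(-1)^{t-1}\epsilon_\ell(\phi+o(1))$. The total variation of $d_i\bar e_i$ during that probe is at most $\epsilon_\ell(|\phi|+o(1))$. There are $2P_\ell/\epsilon_\ell$ probes in $J$, and the agent's own steps are coarse. Therefore

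$$d_iV_i\le2P_\ell(|\phi|+o(1))+CT. \tag{17}$$

By (7), $2P_\ell S_{i,r}(b)$ is a signed sum of $2P_\ell/\epsilon_\ell$ increments of $\xi_i=d_i(z_i-\bar e_i)$ over nonoverlapping intervals. The term $-d_i\bar e_i$ contributes $2P_\ell(\phi+o(1))$. By (16) and (17), the term $d_iz_i$ contributes in magnitude at most

$$d_i\mathrm{TV}_{C\nu}(z_i)+C\nu P_\ell/\epsilon_\ell\le2P_\ell\theta_i(|\phi|+o(1))+CT.$$

Dividing by $2P_\ell$ gives (11) with $\eta=o(1)$.

*Removing (H).* We may assume $\eta\le\eta_0$. Choose $\ell_0\ge\ell_*$ so that the $o(1)$ term is at most $\eta$ for all $\ell\ge\ell_0$. If the theorem fails, take a stage of level $\ell\ge\ell_0$ that is not $\eta$-accurate and ends earliest.

No steps are made in an agent's first stage. So any step of level above $\ell+G$ made by that time uses the estimate from a stage of level above $\ell$ that ended strictly earlier. That stage is $\eta$-accurate, so the step is correct by Lemma 2. Thus (H) holds, a contradiction. ∎

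By (13), each live agent therefore recovers the row directions of its PPJM with vanishing error. This suffices for consensus.

**Theorem 2.** Given Assumptions 1–3, the SSP algorithm has the following properties.

(i) There is a constant $C$ such that $\|e_i(k)\|\le C$ for all $i$, all $k$ and all attacks.

(ii) Under every attack, all outputs converge, and $\xi_i(k)\to0$ for each live agent. If $i$ and all followers with a path to $i$ are live, then $y_i(k)\to s_iy_d$. In particular, asymmetric bipartite consensus holds under every non-permanent attack.

(iii) Suppose $\kappa$ decays exponentially and, up to time $k$, no channel is blocked for more than $O(\log k)$ consecutive instants. Then $\|e_i(k)\|\le k^{-1+o(1)}$ as $k\to\infty$.

The attack condition in (iii) holds almost surely if each channel's erasures are i.i.d. with positive delivery probability. Constants in (iii) may depend on the attack.

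*Proof.* By Theorem 1 and Lemma 2, all steps above a fixed level are correct. Lemma 3 and (10) give (i).

For (ii), an agent that is not live eventually stays in one read, so its input becomes constant. A live agent completes all its stages. In both cases $\Delta u_j\to0$, and (2) gives $\zeta_j\to0$.

Let $e^*$ be the unique solution of $e_j^*=\lim\bar e_j$ for non-live $j$ and $e_j^*=(We^*)_j$ for live $j$. We may assume that some agent is live. Using a weighted maximum norm as in [11], define

$$E(k)=\sup_{t\ge k}\ \max_{j\text{ live},\,r}\frac{|x_{j,r}(t)-e^*_{j,r}|}{\pi_j},$$

$$\mu(k)=C\sup_{t\ge k}\Big(\max_j\|\zeta_j(t)\|+\max_{j\text{ live}}\epsilon_{\ell_j(t)}\Big).$$

Let $k$ be large. By (4) and (14), an upward step in a round starting at or after $k$ ends with

$$x_{j,r}-e^*_{j,r}\le(\gamma E(k)+\mu(k))\pi_j.$$

Above this threshold, all such steps are downward and obey (12). A symmetric statement holds from below. Hence, if every live agent makes steps of total length at least $s$ in rounds contained in $[k,k']$, then

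$$E(k')\le\max\{\gamma E(k)+\mu(k),\ E(k)-c_1s\},\qquad c_1=c_0/\max_j\pi_j. \tag{18}$$

In a late stage of level $\ell$, the steps have total length at least $1/(2\ell)$. Indeed, either none is skipped, or the base point has moved more than $1/\ell-\epsilon_\ell$. These lengths have an infinite sum along an arithmetic progression of levels. So (18) gives $E(\infty)\le\gamma E(k)+\mu(k)$. Letting $k\to\infty$ gives $E(\infty)=0$.

Thus $e\to e^*$, and $\xi_j\to0$ for live $j$. If $i$ and all its ancestors are live, the equations for $e^*$ on that set are homogeneous, so $e_i^*=0$.

For (iii), put $K_\ell=L_\ell M_\ell$, and consider an agent at level $\ell$ at a large time $k$. Its previous stage lasted at least $K_{\ell-G}$ instants. It has begun at most $C\ell^qK_\ell$ operations, so $k\le C\ell^qK_\ell(\ell+\log k)$. Since $K_{\ell+1}/K_\ell\ge4^\ell$ and $\log_2K_\ell\sim\ell^2$, we get

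$$K_{\ell-G}\le k<K_{\ell+1}. \tag{19}$$

Hence $\epsilon_\ell=k^{-1+o(1)}$. Exponential decay in (2) then gives $\mu(k)=k^{-1+o(1)}$.

We next show that skipping stops. By (19), $[K_\ell,K_{\ell+2G}]$ contains a complete stage of each agent, with level in $[\ell+G,\ell+2G)$. With $E_\ell=E(K_\ell)$ and $a=c_1/4$, (18) gives, for large $\ell$,

$$E_{\ell+2G}\le\max\{\gamma E_\ell+\mu(K_\ell),\ E_\ell-a/\ell\}.$$

While $E_\ell>a/\ell$, each iteration decreases $E_\ell$ by at least $(1-\gamma)a/(2\ell)$, which cannot continue forever. Once $E_\ell\le a/\ell$, we have

$$E_{\ell+2G}\le\gamma E_\ell+\mu(K_\ell)\le a/(\ell+2G).$$

This persists, so $E_\ell$ decays geometrically. The last claim of Lemma 2 now gives $\|v_i-v_i^0\|\le CE_{\ell-G}=o(1/\ell)$ at level $\ell$. Thus no step is skipped at large levels.

Finally, let $\ell$ be the largest level at time $k$. Every round in $[k/2,k]$ lasts at most $C\ell^2L_\ell$ instants and makes a step of length at least $\epsilon_\ell$. By (19), $k\epsilon_\ell/L_\ell\ge\ell!\,2^{-C\ell}$. Divide $[k/2,k]$ into $\ell^3$ nearly equal intervals. The step length of each agent in each interval tends to infinity with $k$. Applying (18) to the intervals in turn yields

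$$E(k)\le C\gamma^{\ell^3}+\frac{\mu(\lfloor k/2\rfloor)}{1-\gamma}=k^{-1+o(1)}.$$

Since $\|e_i(k)\|\le C(E(k)+\mu(k))$, (iii) follows. ∎

The constant $\theta_i$ in Theorem 1 cannot be lowered. Channel-wise jamming attains both extremes at once.

**Theorem 3.** Given Assumptions 1–3, let $p\ge2$ and fix an agent $i$. There is a non-permanent attack under which its stages satisfy, uniformly in $b\in\mathcal B_\ell$,

$$S_{i,1}(b)=(1+\theta_i)\Phi_{i,1}(v_i^0)b+o(1),$$

$$S_{i,r}(b)=(1-\theta_i)\Phi_{i,r}(v_i^0)b+o(1),\qquad r\ge2.$$

*Proof.* All channels are blocked except as described. During each read of agent $i$ at level $\ell$, with $\nu=\epsilon_\ell/\ell$, the attacker acts as follows.

1. It waits until all agents are in a read and all $\|\zeta_j\|\le\nu$. It then delivers channel 1 of agent $i$.
2. It opens all other agents, for at least one instant, until $\|\bar e_j-\chi_j\bar e_i\|\le\nu$ and $\epsilon_{\ell_j}\le\nu$ for all $j\ne i$.
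3. It blocks them again, waits as in the first phase, and delivers the remaining channels of agent $i$.

The waits end by (2). The second phase also ends, since otherwise Theorem 2(ii) would give $\bar e_j\to\chi_j\bar e_i$ and $\ell_j\to\infty$. Hence the attack is non-permanent.

A blocked agent completes at most one more move. So $\bar e_j$ changes by $O(\nu)$ between the end of the second phase and the start of the next second phase. Let $\bar e^{(t)}$ be the value of $\bar e_i$ at read $t$ of a round. By (3), for $t\ge1$,

$$\xi_1^{(t)}=d_i\big(\theta_i\bar e_1^{(t-1)}-\bar e_1^{(t)}\big)+O(\nu),\qquad \xi_r^{(t)}=d_i(\theta_i-1)\bar e_r^{(t)}+O(\nu)\quad(r\ge2).$$

The same formulas hold for $t=0$, with $\bar e^{(-1)}$ taken from the preceding read if there is one.

For $t\ge2$ we have $\bar e^{(t)}=\bar e^{(t-2)}$. So, up to $O(\nu)$, the increments in (7) equal those of $-d_i\bar e_i$ multiplied by $1+\theta_i$ in channel 1, and by $1-\theta_i$ in the others. The term $t=1$ is $O(\epsilon_\ell)$, except in the first round of a stage, where it is $O(1)$. These terms contribute $O(1/L_\ell)$ to $S_i(b)$. Summing gives the claim. ∎

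The use of small probes does not require noise-free measurements.

**Corollary 1.** Suppose each packet carries additive noise with zero mean and uniformly bounded variance, conditionally on the past and on the current attack decisions. Let a read at level $\ell$ average $\epsilon_\ell^{-4}$ new packets per channel. Then Theorem 1 and Theorem 2(i)–(ii) hold almost surely, with constants depending on the sample path.

*Proof.* The noise sum in one channel of one read consists of at most $\epsilon_\ell^{-4}$ predictably selected martingale differences. By Chebyshev's inequality, its average exceeds $\epsilon_\ell/\ell$ in magnitude with probability at most $C\ell^2\epsilon_\ell^2$. Level $\ell$ has at most $\epsilon_\ell^{-1-o(1)}$ reads. By the Borel–Cantelli lemma, almost surely there are no exceptions above some level.

Above that level, the values of readings enter the proofs in two places. First, a nonnegative reading contains a packet time $\tau$ with $\xi_{j,r}(\tau)\ge-\epsilon_\ell/\ell$, and symmetrically for a negative reading. So (14) holds with a larger $C$. Second, (7) is an average of sums that use one packet per read, plus a total error $O(1/\ell)$. The bound in Theorem 1 applies to each such sum. The rest is unchanged. ∎

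## IV. ANALYTICAL EXAMPLES

**Size of the distortion.** Take $\mathscr V_1=\{1\}$, $\mathscr V_2=\{2\}$, $a_{12}=a_{21}=-1$, $g_1=1$ and $g_2=0$. Let $p=2$, $m=2$ and $n=4$, as in [3]. Then $w_{12}=4/5$, $w_{21}=1$ and $\theta_1=\theta_2=4/5$. By Theorem 3, erasures alone can multiply one measured row of $\Phi_1$ by $9/5$ and the other by $1/5$. Nevertheless, for all plants satisfying Assumptions 2 and 3, Theorem 2 gives $y_1\to2y_d$ and $y_2\to-4y_d$.

**The usual estimator need not find the direction.** Take one follower with $y(k+1)=u(k)$, $m=g_1=1$ and no attack, so $\Phi=-1$. In the algorithm of [3], set all weights, the observer gain and the estimator step size to one.

With the control step size $-1/2$, which [3] allows, and the exact estimate, one gets $\xi(k+1)=\frac54\xi(k)$. Reversing the sign of the step size does not remove the need for a known direction. With step size $1$ and estimate $a>0$, the recursion is

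$$\delta=\frac{a\xi}{1+a^2},\qquad\xi^+=\xi+\delta,\qquad a^+=a-\frac{(1+a)\delta^2}{1+\delta^2}.$$

On the set $\{\xi\ge3,\ 0<a\xi^2\le1/2\}$ we have

$$\xi+a\le\xi^+\le(1+a)\xi,\qquad a(1-1.1\,a\xi^2)\le a^+\le a(1-8a).$$

The set is therefore invariant. If $\xi$ were bounded, then $\sum_k a(k)<\infty$. The lower bound on $a^+$ would then keep $a$ away from zero, a contradiction. So $\xi\to\infty$, although $|\Delta u|\le1/6$. The SSP algorithm gives $\xi\to0$ for the same plant.

## V. CONCLUSION

For stable MIMO agents satisfying Assumptions 1–3, we have shown that erasures distort the SSP measurements asymptotically by a relative amount of at most the return probability. This bound is sharp for two or more outputs. Control directions can therefore be learned, and exact asymmetric bipartite consensus reached, under every non-permanent DoS attack. The algorithm uses distinct labels and extremely long stages. Whether identical deterministic agents suffice, and whether the same guarantee is compatible with a practical convergence time, remain open.
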